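\documentclass{autart}
\usepackage{mathtools}
\usepackage{amssymb}

\begin{document}

\begin{frontmatter}

\title{An Iterated-Logarithm Staircase for Worst-Case Constraint Violation in Wasserstein CVaR MPC with Moving Data Windows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This study asks how often distributionally robust Model Predictive Control (MPC) can violate a state constraint when its Wasserstein ball is centered at recent data and the disturbance is an arbitrary sequence in a known polytope. We consider the Conditional Value-at-Risk (CVaR) constraint of Chen and Doerschel, with risk level $\alpha$, radius $\epsilon$, and the $N$ latest nonoverlapping disturbance trajectories as samples. We count the violations of one constraint row that follow feasible instants. For equal sample weights and a unit-length support, the smallest radius that keeps the long-run rate at most $\alpha$ lies between $\alpha e^{-1/(1-\alpha)}$ and $(1+o(1))\alpha/e$ as $N\to\infty$. We then optimize over all fixed sample weights. For fixed $\alpha$ and $\epsilon\to0$, the best worst-case rate tends to $\min\{1,2j\alpha\}$ whenever $N\epsilon$ exceeds every power of the $j$-fold iterated logarithm of $1/\epsilon$ and, for $j\ge2$, is of smaller order than the $(j-1)$-fold one. In this limit, no fixed weights get below $\min\{1,2\alpha\}$, and memory $N=O(1/\epsilon)$ gives rate one. The upper bounds hold for every system and horizon, and the lower bounds hold for a single two-state system. Between consecutive plateaus the rate is only bracketed.
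\end{abstract}

\end{frontmatter}

\section{Introduction}
Robust MPC protects the constraints against every disturbance in a compact set \cite{mayne}. Stochastic MPC gives up part of this protection in exchange for performance, and accepts violations with a prescribed probability $\alpha$ \cite{kouvaritakis}. When the disturbance law is unknown, it can be replaced by a Wasserstein ball around an empirical distribution \cite{esfahani}. Chen and Doerschel \cite{chen} combine such a ball with disturbance-affine feedback \cite{goulart} and a CVaR constraint. Their Disturbance-Affine Distributionally Robust (DA-DR) MPC is meant for disturbances that may be non-stationary, and it therefore builds the ball from the latest observations. Its analysis treats predicted disturbances as i.i.d.\ and gives no bound on the closed-loop violation rate. This leaves open what the moving window guarantees, and how much a better weighting of the data could add.\par
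Existing guarantees for ambiguity sets restrict the disturbance. Closed-loop constraint satisfaction is available when the true law belongs to a given ambiguity set \cite{sun}. The closest work on weighted Wasserstein balls is that of Keehan, Anderson and Wiesemann \cite{keehan}, who prove a concentration bound and optimize the weights for independent samples with a known bound on the drift. In conformal prediction, fixed weights and rolling windows are analyzed through total variation distances \cite{barber23} or local stationarity \cite{halkiewicz}. These bounds become uninformative for arbitrary sequences. A different approach feeds past violations back into the constraint \cite{korda,gibbs}, and the method of \cite{gibbs} attains the long-run rate $\alpha$ on every sequence. DA-DR MPC contains no such feedback.\par
In this work, we find the limits of the moving window itself, for one constraint row and arbitrary disturbances in a polytope. For equal weights, we give nonasymptotic upper and lower bounds, which show that the radius cannot be allowed to shrink as the sample size grows. Our main result optimizes over all fixed weights. For fixed $\alpha$ and vanishing radius $\epsilon$, the optimal rate has plateaus at exactly $2\alpha,4\alpha,6\alpha,\dots$, capped at one. The plateau is selected by comparing $N\epsilon$ with the iterated logarithms of $1/\epsilon$. The cause is the auxiliary variable in the definition of CVaR, whose distance from the constraint boundary can range over many scales. Two ideas in the proofs come from elsewhere. Counting a pair of samples in both orders is the source of the factor two for the jackknife+ \cite{barber21}, and the near-stationarity of an arbitrary sequence at a random time scale underlies selective prediction \cite{drucker,qiao}.

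\section{Preliminaries}
\subsection{Notation}
We write $(a)_+=\max\{a,0\}$, $\mathbf 1\{\cdot\}$ for an indicator, and $\mathbb D_\xi$ for the point mass at $\xi$. Intervals of instants or lags consist of integers. The density of a set of instants in an interval is the fraction of the interval that it occupies.

\subsection{Weighted Samples and Ambiguity Set}
For a distribution $\hat{\mathbb P}$ on a polytope, $\mathcal B_\epsilon(\hat{\mathbb P})$ is the set of distributions on that polytope within $1$-Wasserstein distance $\epsilon>0$ of $\hat{\mathbb P}$. The transport cost is the $L_1$-norm, as in \cite{chen}. For integers $1\le n\le N$, the admissible sample weights are
\begin{equation}
\mathcal P_{n,N}:=\Big\{p\in\mathbb R^N:\ 0\le p_m\le \tfrac1n,\ \textstyle\sum_m p_m=1\Big\},
\end{equation}
and we put $p_m=0$ for $m>N$. The choice $n=1$ allows all weights, a larger $n$ enforces an effective sample size of at least $n$, and $n=N$ gives the equal weights of \cite{chen}.

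\subsection{Conditional Value-at-Risk}
Throughout, $\alpha\in(0,1)$ is fixed. For a bounded function $g$,
\begin{equation}\label{cvar}
\mathrm{CVaR}^\nu_\alpha(g):=\min_{t\in\mathbb R}\big\{t+\alpha^{-1}\mathbb E_\nu[(g-t)_+]\big\}.
\end{equation}
This is the mean of the upper $\alpha$-tail of $g$ \cite{rockafellar}, or equivalently the largest mean of $g$ over a part of $\nu$ of mass $\alpha$. If $\nu$ has finite support, the minimum is attained at one of the values of $g$.

\section{Problem Formulation}
Consider the system
\begin{equation}
x_{k+1}=Ax_k+Bu_k+Dw_k,\qquad w_k\in\mathcal W,
\end{equation}
with a polytope $\mathcal W$, state constraint set $\mathcal X=\{x:Fx\le f\}$, and prediction horizon $N_h\ge2$. Nothing is assumed about $(w_k)$ beyond membership in $\mathcal W$. Reference \cite{chen} does not specify how the sample trajectories are cut from the record. We use the latest $N$ nonoverlapping ones, assumed available from time $0$ on, and set
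\begin{equation}\label{nominal}
\hat{\mathbb P}_k:=\sum_{m=1}^N p_m\,\mathbb D_{(w_{k-mN_h},\dots,w_{k-mN_h+N_h-1})}.
\end{equation}
The weights $p\in\mathcal P_{n,N}$ depend on neither time nor data.

DA-DR MPC minimizes a sample-average quadratic cost over disturbance-affine policies. The inputs must lie in a set $\mathcal U$ for all disturbances. Likewise, $x_{N_h|k}$ must lie in a terminal set $\mathcal X_f\subseteq\mathcal X$ that is robustly invariant under a gain $K_f$ with $K_f\mathcal X_f\subseteq\mathcal U$. The earlier predicted states satisfy
\begin{equation}\label{joint}
\sup_{\nu\in\mathcal B_\epsilon(\hat{\mathbb P}_k)}\mathrm{CVaR}^\nu_\alpha\Big(\max_{1\le i<N_h}\max_r\,(F_rx_{i|k}-f_r)\Big)\le0,
\end{equation}
where $F_r$ is row $r$ of $F$. The $t$-step-ahead constraints of \cite{chen} repeat this requirement for the steps $t<i<N_h$, under the worst values of the first $t$ disturbances.

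\begin{defn}
The violation rate of row $r$ is the upper limit, as $T\to\infty$, of the fraction of instants $0\le k<T$ at which the MPC problem is feasible and yet $F_rx_{k+1}>f_r$.
\end{defn}

\begin{rem}
Our bounds do not rely on recursive feasibility. It can be enforced for any weights by constraining one step at a time. For $0\le t\le N_h-2$ and all values of the first $t$ disturbances, require $\max_r(F_rx_{t+1|k}-f_r)$ to have nonpositive CVaR over the ball around $\sum_mp_m\mathbb D_{w_{k+t-mN_h}}$. This center is known at time $k$ and depends only on $k+t$. The shifted policy, extended by $K_f$, therefore inherits all these constraints except the last, which holds because $\mathcal X_f\subseteq\mathcal X$. Our upper bounds also apply to this variant, since they use only the first prediction step.
\end{rem}

\section{Scalar Reformulation}
We first reduce the closed loop to a question about sequences. For $(y_k)_{k\ge-N}$ in $[0,1]$, let $C_k$ be the CVaR of the distribution $\sum_mp_m\mathbb D_{y_{k-m}}$. Given $\delta>0$, call $k$ an \emph{exceedance} if
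\begin{equation}\label{exceed}
y_k>C_k+\delta .
\end{equation}
Define
\begin{equation}
V(p,\delta):=\sup_{(y_k)}\limsup_{T\to\infty}\frac1T\sum_{k=0}^{T-1}\mathbf 1\{y_k>C_k+\delta\},\qquad
V^*(n,N,\delta):=\inf_{p\in\mathcal P_{n,N}}V(p,\delta).
\end{equation}

\begin{prop}\label{reduce}
There is a constant $\kappa>0$, depending only on $\mathcal W$ and $FD$, such that the violation rate of each row is at most $V(p,\epsilon/(\kappa\alpha))$ for every horizon, cost and disturbance sequence.
\end{prop}
\begin{pf}
If $F_rDw$ is constant on $\mathcal W$, then \eqref{joint} excludes violations of row $r$. Otherwise, let $y(w)$ be the increasing affine rescaling of $F_rDw$ that maps $\mathcal W$ onto $[0,1]$. By Hoffman's bound \cite{hoffman}, the distance to a nonempty polyhedron is at most a constant times the residual of its inequalities, and the constant does not depend on the right-hand side. Hence there is $\kappa$ such that, for $w\in\mathcal W$ and $s\in[y(w),1]$, some $w'\in\mathcal W$ satisfies $y(w')\ge s$ and $\|w'-w\|_1\le\kappa(s-y(w))$. We take one $\kappa$ for all rows and put $\delta=\epsilon/(\kappa\alpha)$.

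Let $C$ be the CVaR of $\sum_mp_m\mathbb D_{y(w_{k-mN_h})}$. If $C<1$, raise each $y$-value in its upper $\alpha$-tail by at least the fraction $\lambda=\min\{1,\delta/(1-C)\}$ of its distance to one. This can be done at cost at most $\kappa\alpha\lambda(1-C)\le\epsilon$. In all cases, therefore,
\begin{equation}\label{threshold}
\sup_{\nu\in\mathcal B_\epsilon(\hat{\mathbb P}_k)}\mathrm{CVaR}^\nu_\alpha\big(y(w_{0|k})\big)\ge\min\{1,C+\delta\}.
\end{equation}
The quantity $F_rx_{1|k}-f_r$ is a positive multiple of $y(w_{0|k})-\theta_k$, for a number $\theta_k$ determined by $x_k$ and $u_k$. By \eqref{joint} and \eqref{threshold}, $\theta_k\ge\min\{1,C+\delta\}$. Since $y(w_k)\le1$, a violation implies $y(w_k)>C+\delta$. It is thus an exceedance of one of the $N_h$ subsequences obtained by fixing $k$ modulo $N_h$. \hfill$\square$
\end{pf}

The reduction loses nothing in the worst case. Let $N_h=2$ and
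\begin{equation}\label{example}
\begin{gathered}
A=\begin{bmatrix}0&1\\0&0\end{bmatrix},\quad B=\begin{bmatrix}1\\0\end{bmatrix},\quad D=I,\quad K_f=\begin{bmatrix}0&-1\end{bmatrix},\quad \mathcal U=[-1,1],\\
\mathcal W=\mathcal X_f=[-\tfrac12,\tfrac12]\times[-1,1],\qquad \mathcal X=[-10,\tfrac12]\times[-10,10].
\end{gathered}
\end{equation}
The stage cost is $u^2$ and the terminal weight is $K_f^{\mathrm T}K_f$. Since $A+BK_f=0$, these data satisfy the terminal assumptions of \cite{chen}.

\begin{prop}\label{attain}
For \eqref{example}, the supremum of the violation rate of the row $x^{(1)}\le\frac12$ equals $V(p,\epsilon/\alpha)$. It is approached along trajectories on which the MPC problem is always feasible.
\end{prop}
\begin{pf}
Here $y(w)=w^{(1)}+\frac12$ and $\kappa=1$, which gives the upper bound. Since $(y(w)-t)_+$ is $1$-Lipschitz, \eqref{cvar} shows that \eqref{threshold} is an equality.

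Take $x_0^{(2)}=1$ and $w_k^{(2)}\equiv1$. The terminal constraint holds exactly when $u_{1|k}=-w^{(2)}_{0|k}$, which is admissible, and the $t$-step-ahead constraints are empty. The maximum in \eqref{joint} equals $u_k+y(w_{0|k})$, because the other rows are at most $-9$. The optimal input is therefore $u_k=-\min\{1,C+\delta\}\in\mathcal U$, and a violation occurs exactly when $y(w_k)>C+\delta$. It remains to apply any given scalar sequence at both the even and the odd instants. \hfill$\square$
\end{pf}

\section{Violation Rates of DA-DR MPC}
In this section, we treat equal weights first. We then state the result for optimal weights and prove its two halves.

\subsection{Equal Weights}
Put $s=\alpha N$ and $c_m=\min\{1,(s-m+1)_+\}/s$ for $1\le m\le N$. For equal weights, $C_k$ is the sum over $m$ of $c_m$ times the $m$-th largest entry of the window. Define
\begin{equation}\label{renewal}
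z_l=0\quad(l\le0),\qquad z_l=\delta+\sum_{m=1}^Nc_mz_{l-m}\quad(l\ge1).
\end{equation}
By induction $(z_l)$ is nondecreasing, and $z_{l+N}\ge z_l+\delta$ for $l\ge0$. Let $L$ be the number of indices $l\ge1$ with $z_l<1$.

\begin{thm}\label{equal}
For $p_m\equiv1/N$,
\begin{equation}\label{equalbound}
\frac{L}{N+L}\le V(p,\delta)\le\frac{L}{N+1}.
\end{equation}
In particular, $V(p,\delta)>\alpha$ for every $N$ if $\delta<e^{-1/(1-\alpha)}$, and $V(p,\delta)\le\alpha$ if $\delta\ge(1+1/s)^{-\lfloor s\rfloor}$. The last expression tends to $1/e$ as $N\to\infty$.
\end{thm}
\begin{pf}
Let $k_1<k_2<\dots$ be the exceedances among $N+1$ consecutive instants. The window at $k_l$ contains all the earlier ones, so $y_{k_l}>\delta+\sum_{m<l}c_my_{k_{l-m}}$. Induction gives $1\ge y_{k_l}>z_l$, and hence there are at most $L$ of them.

Conversely, choose $\lambda>1$ with $\lambda z_L\le1$. Repeat periodically $N$ zeros followed by $\lambda z_1,\dots,\lambda z_L$. When $\lambda z_l$ arrives, the window is nondecreasing in time and its CVaR is $\lambda(z_l-\delta)$. All $L$ positive entries are thus exceedances.

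Finally, $c_m\le1/s$ gives $z_l\le\delta(1+1/s)^{l-1}$, with equality for $l\le\lfloor s\rfloor+1$. The first condition on $\delta$ therefore implies $L>s/(1-\alpha)$, and the second implies $L\le s$. Both conclusions follow from \eqref{equalbound}. \hfill$\square$
\end{pf}

\subsection{Optimal Weights}
Define the normalized memory and the iterated logarithms by
\begin{equation}
\beta:=N\delta/n,\qquad \Lambda_1:=\ln(1/\delta),\qquad \Lambda_{j+1}:=\ln\Lambda_j .
\end{equation}

\begin{thm}\label{main}
Fix $\alpha\in(0,1)$ and an integer $j\ge1$. Consider any sequence of parameters $(n,N,\delta)$ with $\delta\to0$.
\begin{enumerate}
\item[(a)] If $j=1$, or if $j\ge2$ and $\beta=o(\Lambda_{j-1})$, then $\liminf V^*\ge\min\{1,2j\alpha\}$.
\item[(b)] If $\ln\beta/\ln\Lambda_j\to\infty$, then $\limsup V^*\le2j\alpha$.
\end{enumerate}
Under both hypotheses, $V^*\to\min\{1,2j\alpha\}$. If $\beta$ is bounded, then $V^*\to1$.
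\end{thm}

The last statement follows from (a) with $j\ge1/(2\alpha)$. Multiplying $\delta$ by a constant does not affect the hypotheses. For a fixed system, they can therefore be read with $\epsilon$ in place of $\delta$.

\subsection{Lower Bound}
The worst-case disturbance hides the old samples by a slow upward drift, and it outranks the recent ones by approaching a ceiling geometrically. Only a band of intermediate lags stays visible, and there are $j$ disjoint bands to choose from. Inside the band, the following lemma orders the values so that only about half of the relevant weight lies above the current one. Its proof is in the Appendix.

\begin{lem}\label{scramble}
For each $\eta\in(0,1)$ there is a constant $\Gamma=\Gamma(\eta)$ with the following property. Let $p\in\mathcal P_{n,N}$, let $n\le S\le S'$ be integers, and let $\pi\in(0,1]$. There is a stationary integer-valued process $(Z_k)_{k\in\mathbb Z}$ with $0\le Z_k\le\Gamma S/n$ such that, with probability at least $\pi(1-2\eta)$,
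\begin{equation}\label{good}
Z_0\ge1\quad\text{and}\quad\sum_{m\le S'}p_m\mathbf 1\{Z_{-m}\ge Z_0\}\le\frac\pi2\sum_{S<m\le S'}p_m+3\eta .
\end{equation}
\end{lem}

\begin{pf*}{Proof of Theorem~\ref{main}(a).}
Fix $0<\eta<\alpha/5$ and let $\Pi=\lceil N/\eta\rceil$. Starting from $S_0=n$, define for $1\le i\le j$
\begin{equation}
a_i=2\delta\,\eta^{-\Gamma S_{i-1}/n},\qquad S_i=S_{i-1}+\lceil2a_i\Pi\rceil .
\end{equation}
We first show that $a_j\to0$. The ratios $\tau_i=S_i/n$ satisfy $\tau_0=1$ and
\[
\tau_i\le\tau_{i-1}+1+8\beta\,\eta^{-\Gamma\tau_{i-1}-1}.
\]
For $j\ge2$, this gives $\tau_1=O(1+\beta)=o(\Lambda_{j-1})$. If $\tau_i=o(\Lambda_{j-i})$ for some $1\le i\le j-2$, then $\tau_{i+1}\le\exp(o(\Lambda_{j-i}))=o(\Lambda_{j-i-1})$. Hence $\tau_{j-1}=o(\Lambda_1)$, which is also true for $j=1$. Thus $a_j=\delta^{1-o(1)}$, and we may assume $a_1\le\dots\le a_j\le\frac12$. None of these quantities depends on the weights.

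Now let $p\in\mathcal P_{n,N}$. One of the $j$ disjoint intervals $(S_{i-1},S_i]$ has weight at most $1/j$. Apply Lemma~\ref{scramble} to it with $\pi=\min\{1,2j(\alpha-5\eta)\}$. The right-hand side of \eqref{good} is then at most $\alpha-2\eta$. Let $U$ be uniform on $\{0,\dots,\Pi-1\}$ and independent of $Z$, and put
\begin{equation}
v_k=\frac12+\frac{(k+U)\bmod\Pi}{2\Pi},\qquad y_k=v_k-a_i\eta^{Z_k}\in[0,1].
\end{equation}
With probability at least $\pi(1-3\eta)$, both \eqref{good} and $U\ge N$ hold. On this event, let $d=a_i\eta^{Z_0-1}\le a_i$ and $t=v_0-d$. For $m\le N$,
\[
y_{-m}-t=d-\frac{m}{2\Pi}-a_i\eta^{Z_{-m}}\le d .
\]
This difference is nonpositive if $Z_{-m}<Z_0$ or if $m>S_i$. By \eqref{cvar},
\[
C_0\le t+\frac{\alpha-2\eta}{\alpha}\,d\le t+(1-2\eta)d .
\]
Since $y_0=t+(1-\eta)d$, we obtain $y_0-C_0\ge a_i\eta^{Z_0}\ge2\delta$. Hence $0$ is an exceedance.

The process $(y_k)$ is stationary, so its expected exceedance frequency on every interval is at least $\pi(1-3\eta)$. By the reverse Fatou lemma, some realization has upper limiting frequency at least this large. Thus $V^*\ge\pi(1-3\eta)$ eventually, and we let $\eta\to0$. \hfill$\square$
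\end{pf*}

\subsection{Upper Bound}
For an exceedance $k$, let $t_k\in[0,1]$ attain the minimum in \eqref{cvar} that defines $C_k$. We call $g_k:=y_k-t_k$ its \emph{gap}. From \eqref{exceed},
\begin{equation}\label{gap}
\delta<g_k\le1,\qquad \sum_mp_m\,(y_{k-m}-y_k+g_k)_+\le\alpha g_k .
\end{equation}
Thus an earlier value counts in proportion to its height above $y_k-g_k$, measured in units of the gap. The first lemma uses this to confine exceedances with small gaps to a short range of values within a typical block.

\begin{lem}\label{range}
Let $\omega,\theta\in(0,1]$ and $\gamma>0$, and let $b\le\min\{N,\gamma N\}$ be a positive integer. Suppose that $p_m\ge\omega b/(b+m)^2$ for all $m\le N$. Let $\mathcal E$ be a set of exceedances with gaps at most $\gamma$, contained in $T$ consecutive blocks of length $b$. One can delete at most $2\theta bT$ elements of $\mathcal E$ so that the blockwise ranges $\max y_k-\min y_k$ of the remaining elements sum to at most $1+36\gamma T/(\omega\theta^2)$. An empty block has range zero.
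\end{lem}

The second lemma compares a sample's recent past with an independent draw from the surrounding block.

\begin{lem}\label{regular}
Let $q\ge2$ and $b,K\ge1$ be integers. Color an interval of length $bq^{2K}$ with $M$ colors $\chi_k$, and let $\phi$ be a function of two colors with values in $[0,1]$, extended bilinearly to distributions. For $0\le h\le K$, partition the interval into blocks of length $bq^{2h}$, and let $\mu_{h,k}$ be the color distribution of the block containing $k$. With $s_h=bq^{2h-1}$,
\begin{equation}
\mathbb E\big[\phi(\mu_{h,k},\mu_{h,k})\big]\le\mathbb E\Big[\frac1{s_h}\sum_{m=1}^{s_h}\phi(\chi_k,\chi_{k-m})\Big]+\frac2q+\sqrt{\frac{2\ln M}{K}} .
\end{equation}
Here $k$ and $h\in\{1,\dots,K\}$ are independent and uniform, and terms with $k-m$ outside the interval are zero.
\end{lem}

Both lemmas are proved in the Appendix. We now divide the weight equally among $j$ layers of time scales, each of which controls one range of gaps.

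\begin{pf*}{Proof of Theorem~\ref{main}(b).}
Fix $\eta\in(0,\frac12)$, and put $q=\lceil1/\eta\rceil$ and $\rho=2j\alpha/(1-\eta)^2$. All estimates below hold sufficiently far along the parameter sequence, uniformly in $(y_k)$.

\emph{1. The weights.} For $1\le i\le j$, let $\lambda_i=\Lambda_{j+1-i}$, so that $\ln\lambda_i=\lambda_{i-1}$ for $i\ge2$. Set
\[
K_i=\lceil8\eta^{-2}\ln\lambda_i\rceil,\qquad b_0=n,\qquad b_i=b_{i-1}q^{2K_i},\qquad s_{i,h}=b_{i-1}q^{2h-1}.
\]
With $c=17\eta^{-2}\log_2q$, we have $\log_2(b_i/n)\le c\ln\lambda_i$. The hypothesis gives $b_1/n\le\Lambda_j^c\le\beta$. Moreover, $b_j/n\le\Lambda_1^c\le1/\delta\le N/n$. Choose $p\in\mathcal P_{n,N}$ such that, for $m\le N$,
\begin{equation}\label{weights}
p_m\ge\frac1j\sum_{i=1}^j\Big[\frac{1-\eta}{K_i}\sum_{h=1}^{K_i}\frac{\mathbf 1\{m\le s_{i,h}\}}{s_{i,h}}+\frac{\eta\,b_i}{(b_i+m)^2}\Big].
\end{equation}
This is possible because the right-hand side is at most $1/n$ and sums to at most one.

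\emph{2. Types of exceedances.} Fix a sequence $(y_k)$ and an interval $I$ whose length is a multiple of $b_j$ and at least $b_j/\delta$. All block partitions are aligned with $I$. The \emph{class} of an exceedance $k\in I$ is $\lceil\log_2(g_k/\delta)\rceil$. It lies in $(\ell_0,\ell_j]$, where $\ell_0=0$ and $\ell_j=\lceil\log_2(1/\delta)\rceil$.

Let $\Delta=\lceil\log_2(8/\eta^2)\rceil$. For $1\le i<j$, choose an integer $\ell_i\in[c\lambda_i,2c\lambda_i]$ such that the exceedances with class in $(\ell_i,\ell_i+\Delta]$ have density at most $\eta/j$ in $I$. Such a choice exists because the number of disjoint candidate bands tends to infinity. Discard these exceedances, whose total density is at most $\eta$. A remaining exceedance has \emph{type} $i$ if its class lies in $(\ell_{i-1},\ell_i]$. The $\ell_i$ are increasing, and Step 1 together with $\beta\ge1$ gives
\begin{equation}\label{memory}
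b_i\le2^{\ell_{i-1}}\delta N\qquad(1\le i\le j).
\end{equation}
For each block of length $b_i$, take the amount by which the density of exceedances of type at most $i$ exceeds $\rho$, or zero if it does not. Let $e_i$ be the average of this amount over the blocks, so that $e_0=0$. We claim that
\begin{equation}\label{induction}
e_i\le e_{i-1}+6\eta/\alpha .
\end{equation}
Fix $i$ for Steps 3--5.

\emph{3. A coloring with few colors per block.} For an exceedance of type $i$, let $\gamma_k$ be $\delta$ times two to the power of its class, so that $\gamma_k/2<g_k\le\gamma_k$. For an exceedance of lower type, let $\gamma_k=2^{\ell_{i-1}}\delta\ge g_k$. In both cases, let $\hat y_k$ be the multiple of $\eta\gamma_k/4$ with
\begin{equation}\label{round}
y_k-\eta\gamma_k/2<\hat y_k\le y_k-\eta\gamma_k/4 .
\end{equation}
Group these exceedances by the value of $\gamma_k$. There are at most $\ell_i$ groups. By \eqref{weights} and \eqref{memory}, Lemma~\ref{range} applies to each group with $b=b_i$, $\omega=\eta/j$ and $\theta=\eta/\ell_i$. The deleted instants have total density at most $2\eta$. The color of a retained instant records $\hat y_k$ and whether its type is $i$ or lower. All other instants receive one blank color.

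A group with parameter $\gamma$ and range $d$ in a block uses at most $2+4d/(\eta\gamma)$ colors there. Since $I$ contains at least $1/\delta\ge1/\gamma$ blocks, the average number of colors per block is at most
\[
\bar M=1+\ell_i\big(2+4/\eta+144\,j\ell_i^2/\eta^4\big).
\]
As $\ln\bar M=(3+o(1))\ln\lambda_i$, we have $2\ln\bar M/K_i\le\eta^2$. For a block with $M$ colors, write $\zeta=\sqrt{2\ln M/K_i}$. By concavity, the average of $\zeta$ over the blocks is at most $\eta$.

\emph{4. Counting pairs.} For retained instants $k$ and $l$, put $\phi(\chi_k,\chi_l)=1$ in each of the following two cases, and let $\phi$ vanish on all other pairs of colors.
\begin{enumerate}
\item[(i)] The instant $k$ has type $i$, and $\hat y_l\ge\hat y_k$.
\item[(ii)] The instant $k$ has lower type, $l$ has type $i$, and $\hat y_l>\hat y_k$.
\end{enumerate}
In case (i), \eqref{round} gives $y_l-y_k+g_k\ge(1-\eta)g_k$. In case (ii), the discarded band ensures $\gamma_l\ge8\gamma_k/\eta^2$, so that
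\[
y_l-y_k\ge\eta\gamma_l/4-\eta\gamma_k/2\ge g_k/\eta .
\]
By \eqref{gap}, $\sum_mp_m\phi(\chi_k,\chi_{k-m})$ is therefore at most $\alpha/(1-\eta)$ if $k$ is retained and of type $i$, and at most $\alpha\eta$ otherwise.

Now fix one block of length $b_i$, and apply Lemma~\ref{regular} with $b=b_{i-1}$ and $K=K_i$. Let $\sigma$ and $\sigma'$ be the masses that $\mu=\mu_{h,k}$ gives to colors of type $i$ and of lower type, respectively. Every pair of colors of type $i$ is counted by $\phi$ in at least one order, and so is every pair consisting of one color of type $i$ and one of lower type. Hence $\phi(\mu,\mu)\ge\sigma^2/2+\sigma\sigma'$. Using layer $i$ of \eqref{weights}, we obtain
\begin{equation}\label{pairs}
\mathbb E\big[\sigma^2/2+\sigma\sigma'\big]\le\frac\rho2\big(\mathbb E[\sigma]+\eta\big)+2\eta+\zeta .
\end{equation}

\emph{5. Combining the types.} For all $\sigma,\sigma'\ge0$,
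\begin{equation}\label{pointwise}
\sigma+\sigma'-\rho\le\frac{\sigma(\sigma+2\sigma'-\rho)}{\rho}+(\sigma'-\rho)_+ .
\end{equation}
Indeed, the right-hand side minus the left-hand side is affine in $\sigma'$ on $[0,\rho]$, with end values $(\sigma-\rho)^2/\rho$ and $\sigma^2/\rho$, and it is nondecreasing for $\sigma'\ge\rho$. From \eqref{pairs} and \eqref{pointwise},
\[
\big(\mathbb E[\sigma+\sigma']-\rho\big)_+\le\eta+\frac{4\eta+2\zeta}{\rho}+\mathbb E\big[(\sigma'-\rho)_+\big].
\]
Here $\mathbb E[\sigma+\sigma']$ is the density of retained instants in the block. Each block on which $\sigma'$ is computed is a union of blocks of length $b_{i-1}$. By convexity, the last term therefore averages to at most $e_{i-1}$ over $I$. Adding back the instants deleted in Step 3 gives $e_i\le e_{i-1}+3\eta+6\eta/\rho$. Since $\rho\ge2\alpha$, this proves \eqref{induction}.

The density of all exceedances in $I$ is at most $\rho+e_j+\eta$. The interval can be arbitrarily long and $p$ does not depend on it, so
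\[
V(p,\delta)\le\frac{2j\alpha}{(1-\eta)^2}+\frac{6j\eta}{\alpha}+\eta .
\]
Letting $\eta\to0$ completes the proof. \hfill$\square$
\end{pf*}

\section{Example and Discussion}
\subsection{Equal Weights at a Practical Sample Size}
The simulation in \cite{chen} uses $N=15$, $\alpha=0.1$ and $\epsilon=0.008$. Apply these values to the system \eqref{example}. Then $\delta=0.08$, $c_1=\frac23$ and $c_2=\frac13$, and \eqref{renewal} has the solution
\[
z_l=\delta\Big(\frac{3l}{4}+\frac3{16}\big(1-(-\tfrac13)^l\big)\Big).
\]
Hence $z_{16}<1<z_{17}$ and $L=16$. A periodic disturbance thus causes violations at $16$ of every $31$ instants, although the MPC problem is always feasible. By Theorem~\ref{equal}, no equally weighted window restores the rate $0.1$ if $\epsilon\le0.0329$, whereas $\epsilon=0.0368$ suffices for large $N$. This disturbance is not i.i.d.\ with zero mean, so the example contradicts neither the analysis in \cite{chen} nor its engine simulation.

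\subsection{The Effect of Memory}
Table~\ref{stairs} evaluates Theorem~\ref{main} for $\alpha=0.1$. The last four memory sizes differ by less than one logarithmic factor, yet their optimal rates range from $0.4$ to $1$. These values are limits. Our proofs reach them only for extremely small radii, so the table is not a prediction for a practical tuning.

\begin{table}[htb]
\centering
\caption{Limit of the optimal worst-case rate as $\delta\to0$, for $\alpha=0.1$}
\label{stairs}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$N/n$ & $\delta^{-1.01}$ & $\delta^{-1}\sqrt{\Lambda_1}$ & $\delta^{-1}\sqrt{\Lambda_2}$ & $\delta^{-1}\sqrt{\Lambda_3}$ & $\delta^{-1}$\\ \hline
$\lim V^*$ & $0.2$ & $0.4$ & $0.6$ & $0.8$ & $1$\\ \hline
\end{tabular}
\end{table}

The theorem also gives a calibration rule. On the $j$-th plateau, a target rate $\bar\alpha<1$ for each row is attainable in the limit, for every system, if and only if the CVaR level satisfies $\alpha\le\bar\alpha/(2j)$. The rate of leaving $\mathcal X$ after feasible instants is at most the sum of the rates of the rows.

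\section{Conclusion}
In this study, we determined how far fixed sample weights can improve the closed-loop safety of DA-DR MPC under arbitrary disturbances in a polytope. Equal weights need a radius proportional to $\alpha$ to achieve the rate $\alpha$ on a constraint row, however many samples are used. As the radius vanishes, the best fixed weights achieve the plateaus $\min\{1,2j\alpha\}$, with matching upper and lower bounds. When $\beta$ is a fixed power $\Lambda_j^a$ with $a\ge1$, our bounds only place the rate between the $j$-th plateau and the next. The shape of these transitions, overlapping sample trajectories, and weights that depend on time or data remain open.

\appendix
\section{Appendix}
This appendix proves the three lemmas used for Theorem~\ref{main}.

\subsection{Proof of Lemma~\ref{scramble}}
\begin{pf}
The lags $m\le\eta n$ have total weight at most $\eta$, and we set them aside. Let $G_0=[\lfloor\eta n\rfloor+1,S]$. Split $(S,S']$ into consecutive intervals $G_1<\dots<G_J$, each of which is a singleton or is \emph{light}, meaning that its weight is at most $\eta^3$. To do so, extend an interval until the next lag would take its weight above $\eta^3$, make that lag a singleton, and repeat, omitting empty intervals. Each completed round uses weight more than $\eta^3$, so $J\le2\eta^{-3}+1$. Let
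\[
m_h=\min G_h,\qquad q=\lceil(2\eta^{-3}+2)/\eta\rceil,\qquad q_0=q\lceil S/m_0\rceil,\qquad q_h=q\quad(h\ge1).
\]

Independently for each $0\le h\le J$, cut the time axis into \emph{cycles} of length $q_hm_h$ with a uniformly random phase. Cut each cycle into $q_h$ cells of length $m_h$, numbered in time order. Give each cycle an independent uniform label in $\{1,\dots,q\}$. The \emph{digit} $d_h(k)$ is the pair (label, cell number) of the instant $k$, ordered lexicographically.

Order the possible vectors $(d_J,\dots,d_0)$ lexicographically, and let $Y_k\ge1$ be the rank of the vector at time $k$. There are $q^{2J+2}\lceil S/m_0\rceil$ such vectors. Since $m_0>\eta n$, this is at most $\Gamma(\eta)S/n$ for a suitable constant. Put $Z_k=\xi_kY_k$, where the $\xi_k$ are independent Bernoulli variables with mean $\pi$, independent of the digits. This process is stationary.

Let $E$ be the event that $-S$ and $0$ share a cycle of digit $0$, and that $-m_h$ and $0$ share a cycle of digit $h$ for every $h\ge1$. Each condition fails with probability at most $1/q$, so $\mathbb P(E)\ge1-\eta$.

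Suppose that $E$ holds and $m\in G_h$. For $h'>h$ we have $m<m_{h'}$, and thus $d_{h'}(-m)\le d_{h'}(0)$. Consequently, $Y_{-m}\ge Y_0$ requires $d_h(-m)\ge d_h(0)$. Since $m\ge m_h$, the instants $-m$ and $0$ lie in different cells, so this is impossible when they share a cycle of digit $h$. If also $\xi_0=1$, the interval $G_0$ and the singletons therefore contribute nothing to \eqref{good}, and a light interval contributes at most
\[
X_h=\sum_{m\in G_h}p_m\,\xi_{-m}\mathbf 1\{d_h(-m)\ge d_h(0)\}.
\]
Without conditioning on $E$, each indicator has probability at most $(1+1/q)/2$, because labels of different cycles are independent. Summing over the light intervals,
\[
\mathbb E\Big[\sum_hX_h\Big]\le\frac\pi2\sum_{S<m\le S'}p_m+\eta .
\]
The $X_h$ are independent, and each lies between zero and the weight of $G_h$. Their sum thus has variance at most $\eta^3$. By Chebyshev's inequality, it exceeds its mean by more than $\eta$ with probability at most $\eta$. Finally, $\xi_0$ is independent of $E$ and the $X_h$ jointly. Including the lags set aside, \eqref{good} holds with probability at least $\pi(1-2\eta)$. \hfill$\square$
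\end{pf}

\subsection{Proof of Lemma~\ref{range}}
\begin{pf}
Number the blocks $1,\dots,T$ and let $s=\lceil\theta b\rceil$. A block is \emph{active} if it contains at least $s$ elements of $\mathcal E$. Delete all elements in inactive blocks, and the $s-1$ highest elements in each active block. This removes at most $\theta bT$ elements. Let $y_a^+$ and $y_a^-$ be the largest and smallest remaining values in an active block $a$. At least $s$ instants of that block have values at least $y_a^+$.

Put $d_0=\lfloor N/b\rfloor-1$. Instants in blocks at distance $1\le d\le d_0$ are at most $(d+1)b\le N$ steps apart, so their lag has weight at least $\omega/(9bd^2)$. Applying \eqref{gap} at the instant that attains $y_a^-$ gives
\begin{equation}\label{blocksum}
\sum_{\substack{1\le d\le d_0\\ a-d\ \text{active}}}\frac{(y^+_{a-d}-y^-_a)_+}{d^2}\le\frac{9\gamma}{\omega\theta}.
\end{equation}
Starting at the last active block, we construct a backward chain of active blocks. Each step from $a$ to $a-d$ will skip at most $\theta d$ active blocks and satisfy
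\begin{equation}\label{step}
y^+_{a-d}-y^-_a\le\frac{36\gamma}{\omega\theta^2}\,d .
\end{equation}
Let $n_a(d)$ be the number of active blocks among $a-d,\dots,a-1$.

Suppose first that $n_a(d_1)\ge\theta d_1$ for some $1\le d_1\le d_0$, and take the least such $d_1$. By minimality, at least $\theta d_1/2$ active blocks lie at distances in $(d_1/2,d_1]$. By \eqref{blocksum}, one of them, at distance $d$, satisfies $y^+_{a-d}-y_a^-\le18\gamma d_1/(\omega\theta^2)$. This implies \eqref{step}. We move to this block and skip $n_a(d-1)\le\theta d$ active blocks.

Otherwise, move to the nearest earlier active block at distance $d>d_0$. This skips $n_a(d_0)\le\theta d$ active blocks. Since $d\ge\lfloor N/b\rfloor\ge N/(2b)\ge1/(2\gamma)$, we have $y^+_{a-d}-y_a^-\le1\le2\gamma d$, and \eqref{step} holds again. If there is no such block, the chain ends. The number of active blocks before $a$ is then $n_a(\min\{d_0,a-1\})\le\theta(a-1)$.

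In total, the chain misses at most $\theta T$ active blocks. Delete their elements, of which there are at most $\theta bT$. The sum of $y_a^+-y_a^-$ over the chain equals the sum of the left-hand sides of \eqref{step}, plus one difference of two numbers in $[0,1]$. The step lengths sum to at most $T$, which gives the stated bound. \hfill$\square$
\end{pf}

\subsection{Proof of Lemma~\ref{regular}}
\begin{pf}
Fix $h\ge1$ and a block of length $bq^{2h}$ with color distribution $\mu$. It consists of $q^2$ blocks of length $bq^{2h-2}$, whose distributions $\nu_1,\dots,\nu_{q^2}$ have mean $\mu$. For an instant in sub-block $a$, the preceding $s_h$ instants contain every sub-block $a'$ with $0<a-a'<q$. The average of $s_h^{-1}\sum_{m\le s_h}\phi(\chi_k,\chi_{k-m})$ over the block is therefore at least
\[
q^{-3}\sum_{0<a-a'<q}\phi(\nu_a,\nu_{a'}).
\]
This sum has at least $(q-1)(q^2-q)\ge q^3(1-2/q)$ terms, and each index occurs at most $q$ times in each position. With $\mathrm{TV}$ denoting total variation distance,
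\[
\phi(\nu_a,\nu_{a'})\ge\phi(\mu,\mu)-\mathrm{TV}(\nu_a,\mu)-\mathrm{TV}(\nu_{a'},\mu).
\]
The block average is thus at least $\phi(\mu,\mu)-2/q-2q^{-2}\sum_a\mathrm{TV}(\nu_a,\mu)$.

It remains to bound the mean of $\mathrm{TV}(\mu_{h-1,k},\mu_{h,k})$. Let $\mathrm H$ denote Shannon entropy and $\mathrm{KL}$ relative entropy. Since $\mu$ is the mean of the $\nu_a$,
\[
q^{-2}\sum_a\mathrm{KL}(\nu_a\|\mu)=\mathrm H(\mu)-q^{-2}\sum_a\mathrm H(\nu_a).
\]
Averaged over blocks, these differences telescope in $h$, and their sum is at most $\ln M$. Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ and Jensen's inequality give
\[
\mathbb E\big[\mathrm{TV}(\mu_{h-1,k},\mu_{h,k})\big]\le\sqrt{\frac{\ln M}{2K}},
\]
and the lemma follows. \hfill$\square$
\end{pf}

\end{document}
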